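# The Strong Formulation of Uncapacitated Facility Location Is the Chvátal-Gomory and Split Closure of the Weak One

Claude

*Autonomous unpublished manuscript*

### ■ Abstract ■

A location-allocation model has one fixed-charge 0-1 knapsack constraint per facility. We ask when the rank-1 Chvátal-Gomory (C-G) inequalities of these single constraints give the first C-G closure of the whole model. We show that they do for the weak formulations of the uncapacitated facility location and $p$-median problems, provided that all facilities use the same demand vector. In that case the C-G closure, the split closure and the knapsack closure all equal the strong formulation. For the C-G and knapsack closures, this remains true with two demand vectors. With three, the separation of the rank-1 C-G inequalities of the uncapacitated model is strongly NP-hard. It is also strongly NP-hard for $n$ unit demands and a common capacity between $n-n^{\delta}$ and $n-1$, for any fixed $\delta>0$.

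Keyword : Chvátal-Gomory Closure, Split Closure, Fixed-Charge Knapsack Problem, Facility Location, Separation Problem

## 1. Introduction

The strength of a family of cutting planes is commonly measured by its first closure, the relaxation obtained by adding all its rank-1 members. Fischetti and Lodi [13] and Balas and Saxena [2] found that the Chvátal-Gomory (C-G) closure and the split closure give strong bounds in practice. However, the separation problems of both closures are NP-hard [5, 10], and an explicit description is rarely available unless the closure is the integer hull. One exception is the Boolean quadric polytope, where the odd cycle inequalities give the C-G closure of the standard relaxation [4].

A more tractable approach is to take the constraints one at a time. Park and Lee [18] separated the rank-1 C-G inequalities of a fixed-charge 0-1 knapsack constraint $\sum_j a_jx_j\le by$ in pseudo-polynomial time, and named location-allocation models as an application. Maggiorano et al. [17] recently gave an exact method for the ordinary knapsack constraint. These results do not tell how much is lost by never combining the constraints of different facilities with each other and with the assignment equations.

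This paper studies that question. Let $M=\{1,\dots,m\}$ be the facilities and $N=\{1,\dots,n\}$ the clients. Let $a_{ij}\le b_i$ be positive integers, let $r_{ij}=a_{ij}/b_i$, and let $L\le U$ be integers. The *weak formulation* $W$, which we assume to be nonempty, consists of the points $z=(x,y)$ of the unit cube such that

$$\sum_{j\in N}a_{ij}x_{ij}\le b_iy_i,\quad i\in M, \tag{1}$$

$$\sum_{i\in M}x_{ij}=1,\quad j\in N, \tag{2}$$

$$L\le\sum_{i\in M}y_i\le U. \tag{3}$$

The *strong formulation* is

$$S=\{(x,y)\in W\mid x_{ij}\le y_i,\ i\in M,\ j\in N\}.$$

The model is *uncapacitated* if $\sum_j a_{ij}\le b_i$ for all $i$. With $a_{ij}=1$ and $b_i=n$, we get the two textbook formulations of the uncapacitated facility location problem ($L=0$, $U=m$) and of the $p$-median problem ($L=U=p$).

We compare the following four closures.

- $R(W)$ is obtained from $W$ by adding the rank-1 C-G inequalities of each single row (1) taken with its bounds. These are the inequalities of [18].
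- $CG(W)$ is obtained by adding $\pi z\ge\lceil\min_{z'\in W}\pi z'\rceil$ for all integer vectors $\pi$.
- The split closure $SC(W)$ [7] is the intersection, over all integer $(\pi,\pi_0)$, of the sets $\operatorname{conv}\{z\in W\mid \pi z\le\pi_0\text{ or }\pi z\ge\pi_0+1\}$.
- The knapsack closure $KC(W)$ [12], also called the aggregation closure [3], is the intersection, over all inequalities valid for $W$, of the convex hulls of their 0-1 solutions. It accounts for every knapsack cut from every surrogate constraint.

It is well known that $x_{ij}\le y_i$ is a rank-1 C-G inequality for $W$. Many facets of the integer hull that cut into $S$ are also known [6, 9, 11], and the volumes of $W$ and $S$ have been compared [15]. We have not found an earlier determination of $CG(W)$, $SC(W)$ or $KC(W)$.

The answer depends on how much the rows (1) differ. We call a set $I\subseteq M$ *coherent* if

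$$\sum_{j\in N}\max_{i\in I}r_{ij}\le1 .$$

In an uncapacitated model, any set of facilities with the same demand vector $(a_{ij})_{j\in N}$ is coherent, whatever the $b_i$ are.

Section 2 shows that all four closures equal $S$ if $M$ is coherent. If $M$ is the union of two coherent sets, this still holds for $R(W)$, $CG(W)$ and $KC(W)$, but can fail for $SC(W)$. Section 3 shows that separation over $CG(W)$ is strongly NP-hard with three coherent sets, and also with unit demands and a capacity slightly below the total demand. Section 4 contains some final remarks.

## 2. Analysis of the Closures

We begin with the standard inclusions.

**Lemma 1 :** *Both $SC(W)$ and $KC(W)$ are contained in $CG(W)$, and $CG(W)\subseteq R(W)\subseteq S$.*

**Proof :** Let $\pi$ be integer and let $\beta$ be the minimum of $\pi z$ over $W$. The inequality $\pi z\ge\lceil\beta\rceil$ follows from the split with $\pi_0=\lceil\beta\rceil-1$. It also holds for all 0-1 solutions of $\pi z\ge\beta$. This proves the first claim, and $CG(W)\subseteq R(W)$ is clear. Row $i$ and the bounds imply $x_{ij}-y_i\le1-r_{ij}<1$, which rounds to $x_{ij}\le y_i$. **QED.**

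For the reverse inclusions, we write a point of $S$ as an average of points that survive a given cut. The starting point is a discrete form of systematic sampling, due to Madow [16].

Let $T\ge1$ and $p\ge0$ be integers. Let $\eta\in\mathbb Z^q$ satisfy $0\le\eta_i\le T$ and $\sum_i\eta_i=pT$. The *list* of $\eta$ is the nondecreasing sequence in which each $i$ appears $\eta_i$ times. For $\ell=1,\dots,T$, the *hand* $B_\ell$ consists of the entries in positions $\ell,\ell+T,\dots,\ell+(p-1)T$. We call $B_1,\dots,B_T$ the *deal* of $\eta$. Since $\eta_i\le T$, each hand has $p$ distinct elements, and the incidence vectors $\chi(B_\ell)$ add up to $\eta$.

Write $\eta[t]=\eta_1+\dots+\eta_t$. We use two properties of deals.

- **(D1)** The number of elements of $B_\ell$ that are at most $t$ equals the number of integers in $(0,\eta[t]]$ congruent to $\ell$ modulo $T$. It is nonincreasing in $\ell$.
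- **(D2)** Any $T'$ of the hands, kept in order, form the deal into $T'$ hands of the sum of their incidence vectors. To see this, delete the positions of the other hands from the list.

Now let $p\ge1$ and $f_1\ge\dots\ge f_q$, and write $f(B)=\sum_{i\in B}f_i$. Let $\xi\in\mathbb Z^q$ satisfy $0\le\xi\le\eta$ and $\sum_i\xi_i=T$. A *rearrangement for $\xi$* consists of indices $h_1,\dots,h_T$, among which each $i$ occurs $\xi_i$ times, and vectors $Y^1,\dots,Y^T\in[0,1]^q$ with sum $\eta$, such that

$$Y^\ell_{h_\ell}=1,\qquad \sum_iY^\ell_i=p,\qquad fY^\ell=f(B_\ell),\qquad \ell=1,\dots,T.$$

In the application, the hands are sets of open facilities and $\xi$ describes the assignment of one client. A rearrangement opens the facility of this client in every hand without changing the value of $f$ on any hand.

**Lemma 2 :** *If $\eta_i=1$ whenever $\xi_i>0$, then a rearrangement for $\xi$ exists.*

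**Proof :** Let $h_1<\dots<h_T$ be the list of $\xi$. Let $C_1,\dots,C_T$ be the deal of $\eta-\xi$. These hands have $p-1$ elements, and by assumption they contain none of the $h_\ell$. Define vectors $\gamma^t,\delta^t\in\mathbb Z^T$ by

$$\gamma^t_\ell=|C_\ell\cap\{1,\dots,t\}|,\qquad \delta^t_\ell=|B_\ell\cap\{1,\dots,t\}|-|\{h_\ell\}\cap\{1,\dots,t\}| .$$

By (D1), $\gamma^t_\ell$ counts the integers congruent to $\ell$ in $(0,\eta[t]-\xi[t]]$, and $\delta^t_\ell$ counts those in $(\xi[t],\eta[t]]$. Hence $\delta^t$ is a cyclic shift of the nonincreasing vector $\gamma^t$.

Let $g_\ell=f(C_\ell)$ and $g'_\ell=f(B_\ell)-f_{h_\ell}$. Summation by parts gives

$$g_\ell=\sum_{t<q}(f_t-f_{t+1})\gamma^t_\ell+(p-1)f_q,\qquad g'_\ell=\sum_{t<q}(f_t-f_{t+1})\delta^t_\ell+(p-1)f_q .$$

The coefficients $f_t-f_{t+1}$ are nonnegative. Thus $g$ is nonincreasing, and any $s$ entries of $g'$ add up to at most $g_1+\dots+g_s$, with equality for $s=T$. That is, $g$ majorizes $g'$. By the theorem of Hardy, Littlewood and Pólya [14], this is equivalent to $g'=Dg$ for some doubly stochastic matrix $D$. Set

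$$Y^\ell=\chi(\{h_\ell\})+\sum_{s=1}^TD_{\ell s}\,\chi(C_s).$$

No $C_s$ contains $h_\ell$, so $Y^\ell\in[0,1]^q$ and $Y^\ell_{h_\ell}=1$. The entries of $Y^\ell$ add up to $p$, and $fY^\ell=f_{h_\ell}+g'_\ell=f(B_\ell)$. Finally, $\sum_\ell Y^\ell=\xi+(\eta-\xi)=\eta$. **QED.**

**Lemma 3 :** *A rearrangement for $\xi$ always exists.*

**Proof :** For each $i$, mark $i$ in exactly $\xi_i$ of the $\eta_i$ hands that contain it. Choose the marking so that as few hands as possible carry no mark. If $i$ is marked in a hand with two or more marks, then no unmarked hand contains $i$, for otherwise we could move the mark there.

There are $T$ marks and $T$ hands. We can therefore partition the hands into groups, each consisting of one hand with some number $s\ge1$ of marks and $s-1$ unmarked hands. Each of the $s$ marked elements occurs in only one hand of its group. By (D2), Lemma 2 applies to the group, with the incidence vector of its marked elements in place of $\xi$. The rearrangements of the groups together form a rearrangement for $\xi$. **QED.**

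The closures are convex and $S$ is a rational polytope, so it suffices to treat a rational point $(\bar x,\bar y)\in S$. We prepare such a point as follows. Let $p=\lceil\sum_{i\in M}\bar y_i\rceil$, which is at least 1. Add a dummy facility $0$ with $\bar y_0=p-\sum_{i\in M}\bar y_i$ and $\bar x_{0j}=0$ for all $j$. Let $T$ be a common denominator of all coordinates, and put

$$\eta=T\bar y,\qquad \xi^j=(T\bar x_{ij})_{i\in M\cup\{0\}},\quad j\in N .$$

The constraints of $S$ give $0\le\xi^j\le\eta$ and $\sum_i\xi^j_i=T$.

Suppose that $\bar y$ is an average of vectors in $[0,1]^{M\cup\{0\}}$, each with coordinate sum $p$. Then their restrictions to $M$ satisfy (3). Indeed, if $\bar y_0=0$, every restriction has sum $p$, and $L\le p\le U$. Otherwise every restriction has its sum in $[p-1,p]$, and $L\le p-1<p\le U$.

**Theorem 1 :** *If $M$ is coherent, then for every $f\in\mathbb Z^M$,*

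$$S\subseteq\operatorname{conv}\{(x,y)\in W\mid x\text{ is a 0-1 vector and }fy\in\mathbb Z\}.$$

*In particular, $SC(W)=S$.*

**Proof :** By coherence, there are numbers $d_j$ with $\sum_jd_j=1$ and $r_{ij}\le d_j$ for all $i,j$. Prepare $(\bar x,\bar y)$ as above, set $f_0=0$, and order $M\cup\{0\}$ by nonincreasing $f_i$. Let $B_1,\dots,B_T$ be the deal of $\eta$ in this order. For each client $j$, Lemma 3 gives a rearrangement $(h^j_\ell,Y^{j,\ell})_{\ell=1}^T$ for $\xi^j$. Note that $h^j_\ell\ne0$, because $\xi^j_0=0$.

For each $\ell$, let $x^\ell$ be the 0-1 vector that assigns each client $j$ to $h^j_\ell$, and let

$$y^\ell=\sum_{j\in N}d_jY^{j,\ell}.$$

The points $(x^\ell,y^\ell)$ lie in the unit cube, satisfy (2), and have average $(\bar x,\bar y)$. Each $y^\ell$ has coordinate sum $p$, so (3) holds once the dummy is dropped. Since $Y^{j,\ell}_i\ge x^\ell_{ij}$, we have

$$y^\ell_i\ge\sum_jd_jx^\ell_{ij}\ge\sum_jr_{ij}x^\ell_{ij},\qquad i\in M,$$

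which is (1). Moreover, $fy^\ell=\sum_jd_jf(B_\ell)=f(B_\ell)$ is an integer. This proves the inclusion.

For an integer vector $\pi=(c,f)$, the value $cx^\ell+fy^\ell$ is an integer for every $\ell$. Hence no split with this $\pi$ cuts off $(\bar x,\bar y)$. Thus $S\subseteq SC(W)$, and Lemma 1 gives equality. **QED.**

For the knapsack closure, the hands need no rearrangement, and each end of a hand can serve one coherent set.

**Theorem 2 :** *If $M$ is the union of at most two coherent sets, then $KC(W)=CG(W)=R(W)=S$.*

**Proof :** Let $M_1,M_2$ be a partition of $M$ into coherent sets, one of which may be empty. Let $g$ be an affine function that is nonnegative on $W$. Let $Q$ be the set of points of the unit cube that satisfy (2) and (3). By linear programming duality, there is $u\in\mathbb R_+^M$ such that

$$g(x,y)\ge\sum_{i\in M}u_i\Big(y_i-\sum_jr_{ij}x_{ij}\Big)\quad\text{for all }(x,y)\in Q. \tag{4}$$

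Prepare $(\bar x,\bar y)\in S$ as above. Order the facilities so that $M_1$ comes first, by nonincreasing $u_i$, then the dummy, and then $M_2$, by nondecreasing $u_i$. Let $B_1,\dots,B_T$ be the deal of $\eta$, and let $h^j_\ell$ be the $\ell$-th entry of the list of $\xi^j$. Let $x^\ell$ assign each $j$ to $h^j_\ell$, and let $y^\ell=\chi(B_\ell\cap M)$. These are 0-1 points of $Q$ with average $(\bar x,\bar y)$.

The list of $\xi^j$ is a subsequence of length $T$ of the list of $\eta$, which has length $pT$. Its $\ell$-th entry therefore occupies a position between $\ell$ and $\ell+(p-1)T$. So $h^j_\ell$ lies between the first and the last element of $B_\ell$ in our order. If $h^j_\ell\in M_1$, then the first element of $B_\ell$ belongs to $M_1$, and its multiplier is at least that of $h^j_\ell$. By the coherence of $M_1$,

$$\sum_{i\in M_1}u_i\sum_jr_{ij}x^\ell_{ij}\le\sum_{i\in B_\ell\cap M_1}u_i .$$

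The last element of $B_\ell$ gives the same inequality for $M_2$. Adding the two and using (4), we get $g(x^\ell,y^\ell)\ge0$ for all $\ell$. Hence $S\subseteq KC(W)$, and Lemma 1 completes the proof. **QED.**

**Corollary 1 :** *Suppose that $a_{ij}=a_j$ and $b_i\ge\sum_ja_j$ for all $i,j$. Then*

$$SC(W)=KC(W)=CG(W)=R(W)=S .$$

*Separation and optimization over these closures take polynomial time. For every $t\ge0$, applying $t+1$ rounds of C-G cuts, or of split cuts, to $W$ gives the same polytope as applying $t$ rounds to $S$.*

Under this assumption, every valid inequality that cuts into $S$, including all such facets in [6, 9, 11], has split rank at least 2 for $W$. The split closure remains $S$ when $x$ is continuous, because the split on $y_i$ alone yields $x_{ij}\le y_i$. Since the mixed integer rounding closure and the Gomory mixed integer closure coincide with the split closure [8], they equal $S$ as well.

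Theorem 1 does not extend to two coherent sets.

**Example 1 :** Let $m=n=U=3$ and $L=0$. Facilities 1 and 2 have demands $(1,1,2)$ and capacity 4. Facility 3 has demands $(5,2,1)$ and capacity 8. Let $s_i=y_i-\sum_jr_{ij}x_{ij}\ge0$. On the face of $W$ where $x_{11}=x_{22}=x_{33}=0$, equations (2) give

$$y_1-y_2+y_3+x_{21}-x_{13}=\tfrac12+s_1-s_2+s_3-\tfrac18x_{31}.$$

If the left side is at most 0 or at least 1, then $s_1+s_2+s_3+\frac18x_{31}\ge\frac12$. This inequality therefore holds at all points of $SC(W)$ in the face. The point of the face whose other coordinates all equal $\frac12$ belongs to $S$, but gives the value $\frac18+\frac18+\frac1{16}+\frac1{16}=\frac38$. Hence $SC(W)\ne S$.

## 3. Hardness of the Separation Problem

Let SEP be the problem of deciding whether a given point of $R(W)$ violates a rank-1 C-G inequality for $W$. Under the assumption of Theorem 2, the answer is always no. We show that SEP becomes strongly NP-hard if that assumption is relaxed in either of two ways. Aardal [1] discusses the hardness of separating a different family, the submodular inequalities, for the capacitated model.

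Throughout this section $L=0$ and $U=m$. Both reductions start from the clique problem. We are given a graph $G=(V,E)$ and an integer $\kappa\ge3$ with $k=\binom\kappa2\le|E|$. For $J\subseteq E$, let $V(J)$ be the set of endpoints of the edges in $J$. Then $G$ has a clique of size $\kappa$ if and only if $|V(J)|\le\kappa$ for some $J$ with $|J|\ge k$. We write $E(C)$ for the edge set of a clique $C$. For the point $(\bar x,\bar y)$ under discussion, we write $M_j=\{i\mid\bar x_{ij}>0\}$.

The violated inequalities will have a common form. Let $I\subseteq M$ and $J\subseteq N$, and let $I_j$ be a nonempty subset of $I$ for each $j\in J$. Then

$$\sum_{i\in I}y_i+\sum_{j\in J}\sum_{i\notin I_j}x_{ij}\ge\Big\lceil\sum_{j\in J}\min_{i\in I_j}r_{ij}\Big\rceil \tag{5}$$

holds on $CG(W)$, since the unrounded inequality follows from (1), (2) and $r_{ij}\le1$. The two cases used below are variants of the familiar three-cycle and flow cover inequalities. The main task is to show that any violated rank-1 inequality, whatever its coefficients, yields a clique.

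**Theorem 3 :** *SEP is strongly NP-hard for uncapacitated models with equal capacities and three distinct demand vectors. In particular, it is strongly NP-hard when $M$ is the union of three coherent sets.*

**Proof :** Let $M=\{1,2,3\}\cup V$ and $N=\{1,2,3\}\cup E$. Put

$$\lambda=\frac1{2\kappa+2},\qquad\varepsilon=\frac{\lambda}{6|E|},\qquad\theta=\frac{1-(k-1)\varepsilon}3 .$$

For distinct $i,j\in\{1,2,3\}$ and $e\in E$, let

$$r_{ij}=\theta,\qquad r_{ie}=\varepsilon,\qquad r_{ii}=1-2\theta-\varepsilon|E|\ge\tfrac14 .$$

Every facility in $V$ has the same row as facility 1. Each row adds up to 1, and the capacity $b_i=3/\varepsilon=36(\kappa+1)|E|$ makes all demands positive integers.

For distinct $i,j\in\{1,2,3\}$, $v\in V$ and $e\in E$, set

$$\bar y_i=\bar x_{ij}=\tfrac12,\qquad\bar y_v=\lambda,\qquad\bar x_{1e}=\tfrac12,\qquad\bar x_{2e}=\tfrac12-2\lambda,\qquad\bar x_{ve}=\lambda\ \text{ if }v\in e .$$

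All other coordinates are 0. This point lies in $S$. It also lies in $R(W)$, because the convex hull of the 0-1 solutions of row $i$ is given by $0\le x_{ij}\le y_i\le1$. All numerators and denominators are polynomially bounded.

Suppose that $C$ is a clique of size $\kappa$. In (5), take $I=\{1,2,3\}\cup C$, $J=\{1,2,3\}\cup E(C)$ and $I_j=M_j$. The right side is $\lceil3\theta+k\varepsilon\rceil=\lceil1+\varepsilon\rceil=2$. The left side at $(\bar x,\bar y)$ is $\frac32+\kappa\lambda<2$.

Conversely, let $(c,f)$ be an integer vector such that $c\bar x+f\bar y<\lceil\beta\rceil$, where $\beta$ is the minimum of $cx+fy$ over $W$.

*Step 1: bounds on $f$.* If $f_i<0$, replace it by 0. This raises $\beta$ by the integer $|f_i|$, since $y_i$ can always be raised to 1, and it raises $c\bar x+f\bar y$ by at most $|f_i|$. So we may assume $f\ge0$, and then

$$\beta=\sum_{j\in N}\min_{i\in M}(c_{ij}+f_ir_{ij}). \tag{6}$$

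If $f_2=0$, replacing row 2 by a copy of row 1 changes neither $\beta$ nor $S$. Only two demand vectors then remain, which contradicts Theorem 2. Hence $f_2\ge1$, and likewise $f_3\ge1$.

By (6),

$$1>c\bar x+f\bar y-\beta\ge\sum_if_i\sum_jr_{ij}(\bar y_i-\bar x_{ij}).$$

The inner sum is at least $r_{ii}/2\ge\frac18$ for $i\in\{1,2,3\}$, and at least $\lambda(1-\varepsilon|E|)$ for $i\in V$. Both bounds exceed $\lambda/2$, so $f_i\le2/\lambda$ for all $i$.

*Step 2: $f_1=f_2=f_3=1$.* By adding integer multiples of (2), we may assume that $\min_{i\in M_e}c_{ie}=0$ for all $e\in E$. Write $c\bar x+f\bar y=H+K$, where

$$H=\tfrac12\Big(f_1+f_2+f_3+\sum_{j=1}^3\sum_{i\in M_j}c_{ij}\Big),\qquad K=\sum_{e\in E}\sum_{i\in M_e}c_{ie}\bar x_{ie}+\lambda\sum_{v\in V}f_v .$$

All terms of $K$ are nonnegative. Define

$$w=\sum_{j=1}^3\min_{i\in M_j}\Big(c_{ij}+\frac{f_i}3\Big),\qquad\varphi_e=\min\{f_i\mid i\in M_e,\ c_{ie}=0\}.$$

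From (6) we get

$$\beta\le\sum_{j=1}^3\min_{i\in M_j}(c_{ij}+\theta f_i)+\varepsilon\sum_{e\in E}\varphi_e. \tag{7}$$

Since $\theta\le\frac13$ and $\varphi_e\le2/\lambda$, the right side is at most $w+\frac13$. As $3w$ is an integer, $\lceil\beta\rceil\le\lfloor w\rfloor+1$.

Apply Theorem 2 to the model with facilities and clients $1,2,3$ in which all ratios equal $\frac13$, taking the coefficients $c_{jj}$ very large. The minimum over that model is $w$, so $H\ge\lceil w\rceil$. Thus

$$\lceil w\rceil\le H\le H+K<\lfloor w\rfloor+1 .$$

It follows that $w$ is an integer. Since $2H$ is an integer, $H\le w+\frac12$.

For $j\in\{1,2,3\}$ with $M_j=\{i,i'\}$, let $\Delta_j=|3(c_{ij}-c_{i'j})+f_i-f_{i'}|$. The minimum of two numbers is their mean minus half their distance, so

$$f_1+f_2+f_3+\Delta_1+\Delta_2+\Delta_3=6(H-w)\le3 .$$

If $f_1=0$, then $f_2,f_3\in\{1,2\}$. This forces $\Delta_2,\Delta_3\ge1$ and makes the left side at least 4. Therefore $f_1=f_2=f_3=1$, $H=w+\frac12$ and $K<\frac12$.

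*Step 3: the clique.* Inequality (7) now reads $\beta\le w+\varepsilon\big(\sum_e\varphi_e-k+1\big)$. We have $\beta>w$, because $\lceil\beta\rceil>H>w$. Hence $\sum_e\varphi_e\ge k$.

Since $K<\frac12=\bar x_{1e}$, we have $c_{1e}=0$, and so $\varphi_e\le f_1=1$ for all $e$. Thus $J=\{e\mid\varphi_e=1\}$ has at least $k$ elements. If $v$ is an endpoint of $e\in J$, then $c_{ve}\ge1$ or $f_v\ge1$. So each $v\in V(J)$ contributes at least $\lambda$ to $K$, and

$$\lambda|V(J)|\le K<\tfrac12=\lambda(\kappa+1).$$

Therefore $|V(J)|\le\kappa$, and $G$ has a clique of size $\kappa$. **QED.**

We next return to a single demand vector and lower the capacity.

**Theorem 4 :** *For every fixed $\delta>0$, SEP is strongly NP-hard for models with all $a_{ij}=1$ and a common capacity $b$ such that $n-n^\delta\le b<n$.*

**Proof :** Let $\lambda=1/(\kappa|E|)$, and let $b$ be the larger of $2|E|/\lambda$ and $|E|^{\lceil1/\delta\rceil}$. Let $M=\{1,2\}\cup V$ and $N=Z\cup E$, where $Z$ is a set of $b-k+1$ further clients. Then $1\le n-b\le|E|\le n^\delta$.

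For $v\in V$, $j\in Z$ and $e\in E$, set

$$\bar y_1=\bar x_{1j}=1,\qquad\bar y_2=\bar x_{2e}=1-(\kappa+1)\lambda,\qquad\bar y_v=\lambda,$$

$$\bar x_{1e}=(\kappa-1)\lambda,\qquad\bar x_{ve}=\lambda\ \text{ if }v\in e .$$

All other coordinates are 0. Every $\bar y_i$ is at least $\lambda$. Row 1 has slack $k-1-\sum_e\bar x_{1e}>1$, and the other rows hold because $|E|\le b$. So the point lies in $S$.

For each $i$, the vector $(\bar x_{ij}/\bar y_i)_{j\in N}$ lies in the integral polytope $\{t\in[0,1]^N\mid\sum_jt_j\le b\}$. Hence the point satisfies every inequality valid for the 0-1 solutions of a single row. In particular, it lies in $R(W)$. All numbers are polynomially bounded.

Suppose that $C$ is a clique of size $\kappa$. In (5), take $I_j=I=\{1,2\}\cup C$ and $J=Z\cup E(C)$. The right side is $\lceil(b+1)/b\rceil=2$, and the left side at $(\bar x,\bar y)$ is $2-\lambda$.

Conversely, suppose that an integer vector $(c,f)$ defines a violated rank-1 C-G inequality. Let $F$ be the face of $W$ on which $y_1=1$ and $x_{ij}=0$ for all $i\notin M_j$. Let $\beta$ be the minimum of $cx+fy$ over $F$. This is at least the minimum over $W$, so $c\bar x+f\bar y<\lceil\beta\rceil$.

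The coordinates just fixed, and the $x_{1j}$ with $j\in Z$, are integer constants on $F$. We may set their coefficients to 0, so that $f_1=0$. In the other coordinates, $F$ is given by $x\in X$ and $\frac1b\sum_ex_{ie}\le y_i\le1$ for $i\ne1$, where

$$X=\Big\{x\ge0\ \Big|\ \sum_{i\in M_e}x_{ie}=1\ (e\in E),\ \ \sum_{e\in E}x_{1e}\le k-1\Big\}.$$

Every $x\in X$ extends to a point of $F$. As in the proof of Theorem 3, we may assume $f\ge0$.

The constraint matrix of $X$ is totally unimodular. Hence $c^*=\min_{x\in X}cx$ is an integer, and an integral optimal dual solution gives nonnegative integers $c'_{ie}$ and $\mu$ such that

$$cx=c^*+\sum_{e\in E}\sum_{i\in M_e}c'_{ie}x_{ie}+\mu\Big(k-1-\sum_ex_{1e}\Big),\qquad x\in X .$$

Thus $K=c\bar x+f\bar y-c^*$ is a sum of nonnegative terms, and $K\ge\lambda\max_if_i$. Extending a minimizer over $X$ with the smallest possible $y$ gives

$$\beta-c^*\le\frac{|E|}b\max_if_i\le\frac K2 .$$

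Hence $K<\lceil\beta-c^*\rceil\le\lceil K/2\rceil$. This forces $K<1$ and $\beta>c^*$. Since row 1 has slack greater than 1, we also get $\mu=0$.

Call a pair $(i,e)$ with $i\in M_e$ *free* if $c'_{ie}=f_i=0$. A pair that is not free contributes at least $\bar x_{ie}$ to $K$, through $c'_{ie}\bar x_{ie}$ or $f_i\bar y_i$. Pairs with different $i$ contribute through different terms. Since $\sum_i\bar x_{ie}=1>K$, every $e$ belongs to a free pair.

Let $J$ be the set of edges whose only free pair is $(1,e)$. If $|J|\le k-1$, assign every edge through a free pair, using facility 1 only for $J$. With the smallest possible $y$, this gives a point of $F$ of value $c^*$, contrary to $\beta>c^*$. So $|J|\ge k$. Facility 2 and every $v\in V(J)$ belong to pairs that are not free, and therefore

$$1>K\ge1-(\kappa+1)\lambda+\lambda|V(J)| .$$

Thus $|V(J)|\le\kappa$, and $G$ has a clique of size $\kappa$. **QED.**

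Applying the algorithm of [18] to each row separates over $R(W)$ in pseudo-polynomial time. The two theorems show that this does not carry over to the whole model.

**Corollary 2 :** *Unless P = NP, there is no pseudo-polynomial time separation algorithm for $CG(W)$ on either of the classes of models in Theorems 3 and 4.*

## 4. Concluding Remarks

For uncapacitated location models with one demand vector, a full round of C-G, split or knapsack cuts on the weak formulation gives exactly the inequalities $x_{ij}\le y_i$. Combining rows is therefore of no use in the first round. For C-G cuts, this remains true with two demand vectors, while a third vector or a slightly binding capacity makes separation strongly NP-hard.

The assignment equations are essential. Suppose that client 1 needs both of two facilities or neither, as when a path uses two arcs, and that client 2 needs exactly one. The rows $x_{i1}+x_{i2}\le2y_i$ then give the C-G inequality $y_1+y_2-x_{11}\ge1$. It cuts off the point with all coordinates $\frac12$, although this point satisfies $x_{ij}\le y_i$. It would be useful to know which network design models behave like the location model. We also leave open the complexity of separation over $SC(W)$ with two coherent sets and over $KC(W)$ with three.

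## References

[1] Aardal, K., "Capacitated Facility Location: Separation Algorithms and Computational Experience," *Mathematical Programming*, Vol.81(1998), pp.149-175.

[2] Balas, E. and A. Saxena, "Optimizing over the Split Closure," *Mathematical Programming*, Vol.113(2008), pp.219-240.

[3] Bodur, M., A. Del Pia, S.S. Dey, M. Molinaro, and S. Pokutta, "Aggregation-Based Cutting-Planes for Packing and Covering Integer Programs," *Mathematical Programming*, Vol.171(2018), pp.331-359.

[4] Bonami, P., O. Günlük, and J. Linderoth, "Globally Solving Nonconvex Quadratic Programming Problems with Box Constraints via Integer Programming Methods," *Mathematical Programming Computation*, Vol.10(2018), pp.333-382.

[5] Caprara, A. and A.N. Letchford, "On the Separation of Split Cuts and Related Inequalities," *Mathematical Programming*, Vol.94(2003), pp.279-294.

[6] Cho, D.C., E.L. Johnson, M.W. Padberg, and M.R. Rao, "On the Uncapacitated Plant Location Problem. I: Valid Inequalities and Facets," *Mathematics of Operations Research*, Vol.8(1983), pp.579-589.

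[7] Cook, W., R. Kannan, and A. Schrijver, "Chvátal Closures for Mixed Integer Programming Problems," *Mathematical Programming*, Vol.47(1990), pp.155-174.

[8] Cornuéjols, G. and Y. Li, "Elementary Closures for Integer Programs," *Operations Research Letters*, Vol.28(2001), pp.1-8.

[9] Cornuéjols, G. and J.-M. Thizy, "Some Facets of the Simple Plant Location Polytope," *Mathematical Programming*, Vol.23(1982), pp.50-74.

[10] Eisenbrand, F., "On the Membership Problem for the Elementary Closure of a Polyhedron," *Combinatorica*, Vol.19(1999), pp.297-300.

[11] Galli, L., A.N. Letchford, and S.J. Miller, "New Valid Inequalities and Facets for the Simple Plant Location Problem," *European Journal of Operational Research*, Vol.269(2018), pp.824-833.

[12] Fischetti, M. and A. Lodi, "On the Knapsack Closure of 0-1 Integer Linear Programs," *Electronic Notes in Discrete Mathematics*, Vol.36(2010), pp.799-804.

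[13] Fischetti, M. and A. Lodi, "Optimizing over the First Chvátal Closure," *Mathematical Programming*, Vol.110(2007), pp.3-20.

[14] Hardy, G.H., J.E. Littlewood, and G. Pólya, *Inequalities*, Cambridge University Press, 1934.

[15] Lee, J., "Volumes of the Strong and Weak Relaxations of the Uncapacitated Facility-Location Polytope," arXiv:2609.25981, 2026.

[16] Madow, W.G., "On the Theory of Systematic Sampling, II," *Annals of Mathematical Statistics*, Vol.20(1949), pp.333-354.

[17] Maggiorano, G., S. Gualandi, P. Avella, and M. Mele, "Enhancing the Separation of Rank-1 Chvátal-Gomory Cuts from Knapsack Sets," Optimization Online, 2026.

[18] Park, K. and K. Lee, "On the Separation of the Rank-1 Chvatal-Gomory Inequalities for the Fixed-Charge 0-1 Knapsack Problem," *Journal of the Korean Operations Research and Management Science Society*, 2011.
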